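# A Tardos-type iteration bound for long-step affine scaling on homogenized linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallio and Salo test the feasibility of $Qz=q$, $z\ge0$ by running an affine scaling method on $Qz-\kappa q=0$ from an arbitrary positive point. We bound the number of iterations for every fixed step fraction up to $2/3$, and for larger fractions under a safeguard. After $O(K+\log(R/\varepsilon))$ iterations, either the residual has been reduced by the factor $\varepsilon$, or all solutions of size at most $R$ relative to the start are excluded. For integral $Q$, the term $K$ is bounded by a polynomial in the encoding length of $Q$, uniformly over all real $q$ and all starting points. Neither boundedness nor an interior solution is assumed. On a family of examples, the bound is attained up to a logarithmic factor.

*Keywords:* Affine scaling; Linear inequalities; Infeasibility; Iteration complexity

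## 1. The problem and the results

This note starts from a remark of Kallio and Salo [8, Section 3], who observe that it is hard to tell from finitely many iterations of their method whether a system is infeasible. As a remedy they homogenize the system, but the resulting test again concerns a limit. We ask how long one has to wait for the answer, and whether the right-hand side or the starting point can make the wait much longer.

Let $Q\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$. The system to be solved is

$$Qz=q,\qquad z\ge0. \tag{1.1}$$

With $A=[Q,\,-q]$, $x=(z,\kappa)$ and $N=n+1$, its homogeneous form is

$$Ax=0,\qquad x\ge0. \tag{1.2}$$

After dropping dependent rows, we assume $\operatorname{rank}A=m\ge1$. We write $e$ for the vector of ones, and $X=\operatorname{diag}(x^k)$ in iteration $k$. The method is as follows.

0. **Initialization.** Choose any $x^0>0$ and $\theta\in(0,1)$, and set $k=0$.
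1. **Direction.** Let $d^k$ minimize $\|X^{-1}d\|$ subject to $A(x^k+d)=0$.
2. **Termination test.** If $x^k+d^k>0$, stop. Dividing this vector by its last component solves (1.1).
3. **Step size.** Let $\bar\tau_k\le1$ be the step to the boundary of the orthant. Put $\tau_k=\theta_k\bar\tau_k$, where $\theta_k=\min\{\theta,\,2/(2+\bar\tau_k)\}$.
4. **Update.** Set $x^{k+1}=x^k+\tau_kd^k$, increase $k$, and go to Step 1.

For $\theta\le2/3$ we always have $\theta_k=\theta$, and this is exactly the method of [8, Section 3]. For larger $\theta$, the minimum in Step 3 is an added safeguard. We include it because affine scaling can fail for fractions near one [10]. For the same reason we do not use Theorem 2 of [8], which is stated for all $\theta<1$.

The *size* of a solution $\hat z$ of (1.1) is $1+\kappa^0\sum_j\hat z_j/z^0_j$. For $x^0=e$ this is $1+\|\hat z\|_1$. In Section 2 we define a number $K$, which essentially counts the orders of magnitude that occur in the basic solutions of $Au=Ax^0$. For fixed $\theta$, and in exact arithmetic, we prove the following.

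- In the whole run, only $O(K)$ iterations have $\bar\tau_k\le1/2$ (Theorem 1).
- If $Q$ is integral with subdeterminants at most $\Delta$ in absolute value, then $K=O(Nm^3\log(N\Delta))$ for every real $q$ and every $x^0>0$. The bound stays polynomial if a fixed number of rows and columns of $Q$ are arbitrary (Theorem 3).
- For $R\ge1$ and $0<\varepsilon\le1/2$, within $O(K+\log(R/\varepsilon))$ iterations the method reduces the residual of (1.1) by the factor $\varepsilon$, or proves that no solution has size at most $R$ (Theorem 4).

Thus, for integral $Q$, the right-hand side and the start enter only through $\log R$, with a coefficient independent of the dimension.

The direction in Step 1 is that of Dikin [7] for a phase-one problem. Tsuchiya and Muramatsu [16] proved convergence of affine scaling for fractions up to $2/3$ by means of a local Karmarkar potential. Their analysis is asymptotic, and our potential is a global, truncated relative of theirs.

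On homogeneous problems, affine scaling is a form of Karmarkar's method [3, 9]. The closest polynomial bounds are those of de Ghellinck and Vial [6] and, for long steps, of Muramatsu and Tsuchiya [12]. Karmarkar's potential controls the residual relative to $\|x^k\|$, and in the resulting bounds the dimension multiplies the number of digits required. It gives no control of $\kappa^k$ when $Qz=0$ has a nonzero nonnegative solution, which happens as soon as a free variable is split.

Bounds that depend only on the matrix go back to Tardos [15]. Among interior point methods they are known for algorithms that follow the central path [1, 5, 11, 17]. To our knowledge, none was known for primal affine scaling or for Karmarkar's method. We do not improve on the iteration counts of the path-following methods, and we claim no strong polynomiality. What is new is that a bound of this type holds with no centering, dual iterate or line search, and from every positive start.

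## 2. Convergence

We first show that a component can decrease appreciably only while, after normalization, it is comparable to its value in some basic solution. We then turn this into a bounded potential function. Throughout, $\gamma=\min\{\theta,2/3\}$, and only iterations that reach Step 3 are counted. Put

$$r=Ax^0,\qquad \alpha_k=\prod_{i<k}(1-\tau_i),\qquad w^k=x^k/\alpha_k .$$

Let $p^k$ be the orthogonal projection of $e$ on the row space of $AX$.

**Lemma 1.** *We have $Aw^k=r$, $\bar\tau_k=1/\max_jp^k_j$ and $x^{k+1}_j=x^k_j(1-\tau_kp^k_j)$. Moreover,*

$$\sum_jp^k_j(1-p^k_j)=0, \tag{2.1}$$

$$\gamma\le\theta_k\le\theta,\qquad \tau_k\le2(1-\theta_k),\qquad \tau_k\le2/3. \tag{2.2}$$

**Proof.** The least squares problem in Step 1 gives $d^k=-Xp^k$, and $Ad^k=-Ax^k$. This proves the first three assertions. Equation (2.1) says that $p^k$ and $e-p^k$ are orthogonal. The inequality $\theta_k(2+\bar\tau_k)\le2$ is $\tau_k\le2(1-\theta_k)$. The rest of (2.2) follows from $\bar\tau_k\le1$ and $\tau_k\le\theta_k$. □

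For each basis $B$ of $A$, let $u^B$ be the basic solution of $Au=r$. It need not be nonnegative. Define

$$H_j=\{\log u^B_j \mid B\text{ a basis},\ u^B_j>0\},$$

with the convention that the distance to the empty set is $\infty$.

**Lemma 2.** *For all $j$ and $k$,*

$$p^k_j\le(N+1)\exp\bigl(-\operatorname{dist}(\log w^k_j,H_j)\bigr).$$

**Proof.** Omit $k$, and put $W=\operatorname{diag}(w)$ and $D=\det(AW^2A^T)$. Since $AW$ and $AX$ have the same row space,

$$Wp=W^2A^T(AW^2A^T)^{-1}r,\qquad \|p\|^2=r^T(AW^2A^T)^{-1}r.$$

By the classical formula in [8, Corollary 1] (see also [4]), $Wp=\sum_B\lambda_Bu^B$, where the weights $\lambda_B=D^{-1}(\det A_B)^2\prod_{i\in B}w_i^2$ sum to one. With $\xi_B=u^B_j/w_j$, this gives $p_j=\sum_B\lambda_B\xi_B$.

We bound the second moment as in the theory of volume sampling [2]. We have $\det(AW^2A^T+rr^T)=D(1+\|p\|^2)$, so the Cauchy–Binet formula for $[AW,\,r]$ yields

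$$D\|p\|^2=\sum_{|C|=m-1}\bigl(\det[A_C,\,r]\bigr)^2\prod_{i\in C}w_i^2 .$$

If $B$ is a basis containing $j$, Cramer's rule shows that the term with $C=B\setminus\{j\}$ equals $D\lambda_B\xi_B^2$. For the other bases, $\xi_B=0$. Hence $\sum_B\lambda_B\xi_B^2\le\|p\|^2\le N$.

Finally, $\xi\le\min\{\xi,1/\xi\}(1+\xi^2)$ for $\xi>0$. Therefore every $\xi_B$, of either sign, is at most $\exp(-\operatorname{dist}(\log w_j,H_j))(1+\xi_B^2)$. Averaging with the weights $\lambda_B$ completes the proof. □

We now define

$$\omega_j(t)=\min\bigl\{1,\ 6(N+1)\exp(-\operatorname{dist}(t,H_j))\bigr\},\qquad
K=\sum_{j=1}^N\int_{\log x^0_j}^{\infty}\omega_j(t)\,dt. \tag{2.3}$$

The sets $H_j$ are finite, so $K<\infty$. Our potential is

$$\Psi_k=\sum_{j=1}^N\int_{\log x^0_j}^{\log w^k_j}\omega_j(t)\,dt .$$

It satisfies $\Psi_0=0$ and $\Psi_k\le K$. With $\omega_j\equiv1$ it would be the decrease in Karmarkar's potential.

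**Lemma 3.** *Fix $j$ and $k$, and write $p=p^k_j$, $\tau=\tau_k$ and $\sigma=\tau/(1-\tau)$. The $j$th term $I$ of $\Psi_{k+1}-\Psi_k$ satisfies*

$$I-\sigma p(1-p)\ \ge\
\begin{cases}
\tau|p| & \text{if } p\le0,\\
0 & \text{if } 0<p<1,\\
\tau^3(p-1)^3/6 & \text{if } p\ge1.
\end{cases}$$

**Proof.** Put $y=\sigma(1-p)$. Then

$$\frac{w^{k+1}_j}{w^k_j}=\frac{1-\tau p}{1-\tau}=1+y,\qquad \sigma p(1-p)=yp=y-\frac{y^2}{\sigma}.$$

By (2.2), $\tau\le\sigma\le2$.

If $p\le0$, then $y\ge\tau$. Hence $I\ge0$ and $-yp\ge\tau|p|$.

If $0<p<1$, then $0<y<2$, so the interval of integration has length at most $\log3$. By Lemma 2, $\omega_j\ge\min\{1,2p\}$ on this interval. We also have

$$\log(1+y)\ge y-y^2/2\ge yp\qquad\text{and}\qquad\log(1+y)\ge y/2.$$

Hence $I\ge\min\{1,2p\}\log(1+y)\ge yp$.

If $p\ge1$, then $-1<y\le0$, and $\omega_j\le1$ gives $I\ge\log(1+y)$. By (2.2), $1+y\ge(1-\theta_k)/(1-\tau)\ge\sigma/2$. Therefore

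$$I-yp\ \ge\ \log(1+y)-y+\frac{y^2}{2(1+y)}
=\sum_{i\ge3}\Bigl(\frac12-\frac1i\Bigr)|y|^i\ \ge\ \frac{|y|^3}{6},$$

and $|y|\ge\tau(p-1)$. □

Let $\nu_k=\sum_j\max\{-p^k_j,0\}$. Thus $\tau_k\nu_k$ is the total relative growth of the components that increase in iteration $k$.

**Theorem 1.** *For every starting point,*

$$\sum_k\Bigl(\tau_k\nu_k+\frac{\gamma^3}{6}(1-\bar\tau_k)^3\Bigr)\le K .$$

*In particular, for $\delta\in(0,1)$, at most $6K/(\gamma\delta)^3$ iterations have $\bar\tau_k\le1-\delta$.*

**Proof.** Sum Lemma 3 over $j$. The terms $\sigma p_j(1-p_j)$ cancel by (2.1). For the largest component of $p^k$ we have $\tau_k(p^k_j-1)=\theta_k(1-\bar\tau_k)$. Hence the $k$th summand is at most $\Psi_{k+1}-\Psi_k$. Now sum over $k$. □

The next result bounds the residual from above and keeps the relevant components away from zero. It uses the quantity

$$\Gamma_k=\prod_{i<k}\Bigl(1+\frac{\tau_i\nu_i}{1-\theta}\Bigr),$$

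which is available during the run.

**Theorem 2.** *For all $k$,*

$$\alpha_k\le\exp\Bigl(\frac{8K}{\gamma^2}-\frac{2\gamma k}{3}\Bigr),\qquad
\Gamma_k\le\exp\Bigl(\frac{K}{1-\theta}\Bigr), \tag{2.4}$$

*and every solution $\hat x$ of (1.2) satisfies*

$$\sum_j\frac{\hat x_j}{x^k_j}\le\Gamma_k\sum_j\frac{\hat x_j}{x^0_j}. \tag{2.5}$$

*If the run is infinite, $x^k$ converges to a solution of (1.2) with maximal support.*

**Proof.** For $t\ge0$ we have $t\le\frac13+\frac43t^3$, because $4t^3-3t+1=(t+1)(2t-1)^2$. Taking $t=1-\bar\tau_i$ and using Theorem 1, we get $\sum_{i<k}\bar\tau_i\ge2k/3-8K/\gamma^3$. Since $1-\tau_i\le\exp(-\gamma\bar\tau_i)$, the bound for $\alpha_k$ follows. The bound for $\Gamma_k$ is immediate from Theorem 1.

Put $v=X^{-1}\hat x\ge0$. Then $AXv=0$, so $v^Tp^k=0$, and therefore

$$\sum_jv_j\max\{p^k_j,0\}=\sum_jv_j\max\{-p^k_j,0\}\le\nu_k\sum_jv_j .$$

Because $\tau_kp^k_j\le\theta$,

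$$\sum_j\frac{\hat x_j}{x^{k+1}_j}=\sum_j\frac{v_j}{1-\tau_kp^k_j}
\le\sum_jv_j\Bigl(1+\frac{\tau_k\max\{p^k_j,0\}}{1-\theta}\Bigr)
\le\Bigl(1+\frac{\tau_k\nu_k}{1-\theta}\Bigr)\sum_jv_j .$$

This proves (2.5) by induction.

Each sequence $x^k_j/\Gamma_k$ is nonincreasing, and $\Gamma_k$ converges. Hence $x^k$ converges. The limit solves (1.2) because $\alpha_k\to0$. By (2.5), its $j$th component is positive whenever $\hat x_j>0$ for some solution $\hat x$. □

## 3. Orders of magnitude of basic solutions

There may be exponentially many basic solutions, and their components may be arbitrarily far apart. However, $K$ depends only on how many orders of magnitude they occupy. Indeed, if $H_j$ is covered by $M$ intervals of length $\lambda$, then (2.3) gives

$$\int_{-\infty}^{\infty}\omega_j(t)\,dt\le M\bigl(\lambda+2\log(6(N+1))+2\bigr). \tag{3.1}$$

To find such coverings we use a variant of a lemma of Goemans, known from Radzik's analysis of the discrete Newton method [14]. Below, $\Delta$ is a positive integer.

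**Lemma 4.** *For every $c\in\mathbb R^d$, the set*

$$\{\log|y^Tc| \mid y\in\mathbb Z^d,\ \|y\|_\infty\le\Delta,\ y^Tc\ne0\}$$

*is covered by fewer than $3d$ intervals of length $\log(3d\Delta)$.*

**Proof.** Put $\beta=3d\Delta$, and cover the set greedily from above. If $3d$ intervals are needed, we obtain admissible vectors $y^1,\dots,y^{3d}$ with $0<c^Ty^{i+1}<c^Ty^i/\beta$. The $\beta^{3d}$ sums $\sum_it_iy^i$ with $t_i\in\{0,\dots,\beta-1\}$ then have distinct inner products with $c$. But they are integer vectors with entries at most $\beta(\beta-1)$ in absolute value. There are fewer than $(2\beta^2)^d<\beta^{3d}$ such vectors, a contradiction. □

**Theorem 3.** *The following bounds hold for every $x^0>0$.*

(a) *Suppose that deleting at most $a_1$ rows and $a_2$ columns of $A$ leaves an integer matrix whose subdeterminants are at most $\Delta$ in absolute value. Then*

$$K=O\bigl(N^{2a_1+1}m^{2a_2+1}\log(N\Delta)\bigr),$$

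*with a constant depending only on $a_1$ and $a_2$. In particular, if $Q$ itself is such a matrix, then $K=O(Nm^3\log(N\Delta))$ for all $q\in\mathbb R^m$.*

(b) *For real $A$, $K=O(N\log(N\rho))$, where $\rho=\max\{1,\max_{B,j}u^B_j/x^0_j\}$.*

(c) *For real $A$, $K=O\bigl(m\binom Nm\log N\bigr)$.*

**Proof.** (a) Call the deleted rows and columns exceptional. Expand an $m\times m$ minor of $A$ as a sum over permutations. Group the terms by the set $P$ of positions they use in exceptional rows or columns. The set $P$ is determined by a column for each exceptional row and at most one row for each exceptional column. Over all minors together, there are therefore at most

$$d_1=(N+1)^{a_1}(m+1)^{a_2}$$

such sets. Up to sign, the terms with a given $P$ add up to the product of the entries in $P$ times a subdeterminant of the integer part. Here the empty determinant is one.

Thus there is a single vector $c\in\mathbb R^{d_1}$ such that every $m\times m$ minor of $A$ has the form $y^Tc$, with $y$ integral and $\|y\|_\infty\le\Delta$. The same holds for $[A,\,r]$ in dimension $d_2=(m+1)d_1$, if we treat $r$ as one more exceptional column.

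By Cramer's rule, each positive $u^B_j$ is the absolute value of a minor of $[A,\,r]$ divided by that of a minor of $A$. Applying Lemma 4 to numerator and denominator, we cover $H_j$ by $9d_1d_2$ intervals of length $2\log(3d_2\Delta)$. Now sum (3.1) over $j$. The last assertion is the case $a_1=0$, $a_2=1$.

(b) No point of $H_j$ exceeds $\log x^0_j+\log\rho$. Hence the $j$th integral in (2.3) is at most $\log\rho+\log(6(N+1))+1$.

(c) Use (3.1) with $\lambda=0$, together with $\sum_j|H_j|\le m\binom Nm$. □

For example, the constraint matrix of a capacitated network flow problem is totally unimodular. Hence $K=O(N^4\log N)$ for all real supplies, capacities and positive starting points. A fixed number of arbitrary side constraints changes only the degree of the polynomial.

## 4. Infeasibility

The approximate solution of (1.1) in iteration $k$ is $z^k/\kappa^k$. By Lemma 1, its residual is

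$$Q\frac{z^k}{\kappa^k}-q=\varepsilon_k\Bigl(Q\frac{z^0}{\kappa^0}-q\Bigr),\qquad
\varepsilon_k=\frac{\alpha_k\kappa^0}{\kappa^k}.$$

**Theorem 4.** *Every solution of (1.1) has size at least $\varepsilon_k/(\alpha_k\Gamma_k)$. Consequently, let $R\ge1$ and $\varepsilon\in(0,1)$, and suppose that the method has not stopped before an iteration*

$$k\ \ge\ \frac{3}{2\gamma}\left[\Bigl(\frac{8}{\gamma^2}+\frac1{1-\theta}\Bigr)K+\log\frac R\varepsilon\right].$$

*Then either $\varepsilon_k\le\varepsilon$, or (1.1) has no solution of size at most $R$.*

**Proof.** Apply (2.5) to $\hat x=(\hat z,1)$, keep only the last term on the left, and multiply by $\alpha_k\kappa^0$. This gives the first assertion. For $k$ as stated, (2.4) gives $\alpha_k\Gamma_k\le\varepsilon/R$. □

The lower bound on the size is computed from the iterates. The method therefore needs neither $K$ nor $R$ as input. For integer data the answer can be made exact by a standard rounding argument.

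**Corollary 1.** *Let $A$ be integral with subdeterminants at most $\Delta$ in absolute value, let $x^0=e$, and fix $\theta$. Then $O(N\log(N\Delta))$ iterations and one Gaussian elimination produce a solution of (1.2) with maximal support. This yields a solution of (1.1) or shows that there is none.*

**Proof.** The entries of each matrix $A_B^{-1}A$ are at most $\Delta$ in absolute value. Hence $\rho\le N\Delta$, and $K=O(N\log(N\Delta))$ by Theorem 3(b). If the method stops in Step 2, we are done. Otherwise, by (2.4), we reach

$$\alpha_k\Gamma_k<(N\Delta)^{-3}$$

within the stated number of iterations. Put $\delta=1/(N\Delta\Gamma_k)$, so that $\alpha_kN^2\Delta^2<\delta$. Let $J$ be the maximal support of (1.2).

If $j\in J$, an extreme ray of (1.2) gives an integral solution $\hat x\le\Delta e$ with $\hat x_j\ge1$. Then (2.5) yields $x^k_j\ge\delta$.

If $j\notin J$, Farkas' lemma gives a nonnegative vector $s$ in the row space of $A$ with $s_j>0$. Passing to an extreme ray, we may take $s$ integral with $s\le\Delta e$. Then $x^k_j\le s^Tx^k=\alpha_ks^Te\le\alpha_kN\Delta<\delta$. Thus $J=\{j\mid x^k_j\ge\delta\}$.

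Write $x^k=x'+x''$, with $x'$ supported on $J$ and $x''$ outside it. Extend a maximal independent set of columns in $J$ to a basis. The corresponding basic solution $u$ of $Au=Ax'$ is supported in $J$. Since $Ax'=A(\alpha_ke-x'')$ and $\|\alpha_ke-x''\|_1\le\alpha_kN^2\Delta$, we have $\|u\|_\infty\le\alpha_kN^2\Delta^2<\delta$. Hence $x'-u$ solves (1.2) and has support $J$. Its last component is positive exactly when (1.1) is feasible. □

## 5. A lower bound

We next show that the term $K$ in Theorem 4 is needed, up to a logarithmic factor. The idea of making the iterates creep along a discretized conic is due to Powell [13], who used it for Karmarkar's method.

**Theorem 5.** *Fix $\theta\in(0,1)$. There are $c>0$ and feasible systems with starting points, with $N$ arbitrarily large, for which $K=O(N\log N)$ and some solution has size $O(N^2)$, while the run is infinite and $\varepsilon_k\ge4/5$ for all $k\le cN$.*

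**Proof.** Let $C$ be a large integer depending on $\theta$, and let $l\ge C$ be large. Consider the system

$$z_{j-1}-z_j=2\quad(-l<j\le l),\qquad v_i=1\quad(1\le i\le Cl),\qquad v_0=0 .$$

Start from $z_j=1+j^2$, $v_i=\kappa=2l$ and $v_0=1$. Here $N=(C+2)l+3$, and the solution with $z_j=2(l-j)$ has size $O(l^2)$. In this proof, the index $j$ always refers to $z_{-l},\dots,z_l$.

The solutions of $Aw=r$ have two parameters $t$ and $h$:

$$w_j=h+(j-t)^2,\qquad w_{v_i}=w_\kappa=2l+t,\qquad w_{v_0}=1 .$$

Initially $t=0$ and $h=1$, and in general $\varepsilon_k=2l/(2l+t_k)$. In a basic solution, either two of the $w_j$ vanish, or one vanishes and $t=-2l$. All its components are then $O(l^2)$, so $K=O(N\log N)$ by Theorem 3(b). The equation $v_0=0$ prevents termination in Step 2.

Consider one iteration. Omit $k$, mark the next iterate by $+$, and put $s_j=j-t$. The vector $W(e-p)$ lies in the null space of $A$, so there are numbers $f$ and $g$ with

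$$1-p_j=\frac{f-2s_jg}{w_j},\qquad 1-p_{v_i}=1-p_\kappa=\frac{g}{2l+t},\qquad p_{v_0}=1. \tag{5.1}$$

The vector $W^{-1}p$ is orthogonal to that null space, so

$$\sum_j\frac{p_j}{w_j}=0,\qquad 2\sum_j\frac{s_jp_j}{w_j}=\frac{(Cl+1)p_\kappa}{2l+t}. \tag{5.2}$$

Let $\Phi=\sum_j1/w_j$. The first equation of (5.2) gives

$$\Phi^+=(1-\tau)\Bigl(\Phi+\sum_j\frac{(\tau p_j)^2}{w_j(1-\tau p_j)}\Bigr). \tag{5.3}$$

Also $\Phi\le1/h+\pi/\sqrt h$ when $h>0$. Hence $\Phi\ge1/3$ implies $h\le100$.

Assume $|t|\le l/2$ and $\Phi\ge1/3$. We claim that $\Phi^+\ge1/3$, and that $|t^+-t|$ is bounded in terms of $\theta$.

*The bound on $\Phi^+$.* If $\Phi\ge1$, it follows from (5.3) and $\tau\le2/3$. Let $\Phi<1$. Then every $w_j$ exceeds one, so $3/4\le h\le100$, and $w_j$ is within constant factors of $(1+|s_j|)^2$. The constants implied in this part are absolute.

Put $\beta=1/\bar\tau\ge1$, the largest component of $p$. The first equation of (5.2) gives $|p_j|/w_j\le\beta\Phi\le\beta$. Using this in (5.1) for two consecutive indices with $|s_j|\le1$, we get $|f|+|g|=O(\beta)$. Hence

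$$|1-p_j|=O\Bigl(\frac{\beta}{1+|s_j|}\Bigr),\qquad |1-p_\kappa|=O(\beta/l). \tag{5.4}$$

The function $s/(h+s^2)$ is odd and of bounded variation, and $|t|\le l/2$. Comparison with its integral therefore gives $\sum_js_j/w_j=O(1)$. With (5.4), this yields $\sum_js_jp_j/w_j=O(\beta)$, and (5.2) gives $|p_\kappa|=O(\beta/C)$. Thus

$$1\le|p_\kappa|+|1-p_\kappa|=O(\beta/C),$$

so that $\tau\le1/\beta=O(1/C)$.

For large $C$ we have $\beta>2$ and $p_\kappa<\beta$. Hence $\beta=p_j$ for some $j$, and (5.4) shows that $w_j=O(1)$ for this $j$. Since $\tau p_j\ge\gamma$, the sum in (5.3) is at least a positive absolute constant times $\gamma^2$. For $C$ large in terms of $\theta$, we conclude that $\Phi^+\ge\Phi$.

*The bound on $t^+-t$.* Positivity of $w$ gives $h>-1/4$, so

$$w^+_j\ge(1-\theta)w_j\ge(1-\theta)(s_j^2-1/4). \tag{5.5}$$

If $|t^+|>l$, the smallest $w^+_j$ has $j=\pm l$, where $|s_j|\ge l/2$. Then (5.5) gives $\Phi^+\le4(2l+1)/((1-\theta)(l^2-1))<1/3$ for large $l$, which is false. So $|t^+|\le l$. Since $h^+\le100$, the index $j$ nearest to $t^+$ has $w^+_j\le101$. By (5.5), $|j-t|$ is bounded in terms of $\theta$. Hence $|t^+-t|\le c'$, where $c'$ depends only on $\theta$.

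Initially $\Phi>1$. By induction, $|t_k|\le l/2$ for $k\le l/(2c')$, and then $\varepsilon_k\ge4/5$. □

On these systems, halving the residual takes $\Omega(N)$ iterations, while Theorem 4 guarantees $O(N\log N)$.

## 6. Application to linear programming

Consider $\min\{c^T\xi\mid G\xi=b,\ \xi\ge0\}$. Following [8, Sections 4 and 5], split the dual variables and write the optimality conditions as

$$G\xi=b,\qquad G^T(y^+-y^-)+s=c,\qquad c^T\xi=b^T(y^+-y^-), \tag{6.1}$$

with $\xi,y^+,y^-,s\ge0$. This system has no positive solution, and its solution set is empty or unbounded. Moreover, $b$ and $c$ now occur in the coefficient matrix. They occupy only one row of it, however, so Theorem 3(a) still applies.

**Corollary 2.** *Let $G$ be integral with subdeterminants at most $\Delta$ in absolute value, and let $b$ and $c$ be arbitrary real vectors. Fix $\theta$, and apply the method of Section 1 to (6.1) from any positive point.*

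*If the program has an optimal solution, then $z^k/\kappa^k$ converges to a strictly complementary primal–dual solution. For $0<\varepsilon\le1/2$, we have $\varepsilon_k\le\varepsilon$ after*

$$O\bigl(N^6\log(N\Delta)+\log(R/\varepsilon)\bigr)$$

*iterations, where $R$ is the least size of a solution of (6.1). If the program has no optimal solution, then $\kappa^k\to0$.*

**Proof.** Deleting the last equation and the column of $\kappa$ leaves a block diagonal matrix with blocks $G$ and $[G^T,\,-G^T,\,I]$. Its subdeterminants are at most $\Delta^2$ in absolute value, and dropping dependent rows preserves this. Theorem 3(a) with $a_1=a_2=1$ gives $K=O(N^6\log(N\Delta))$, and Theorem 4 gives the iteration bound.

The run is infinite because (6.1) has no positive solution. By Theorem 2, the limit has maximal support in (1.2). Its last component is thus positive exactly when (6.1) is feasible. In that case the limit is strictly complementary, since a strictly complementary optimal pair exists by the Goldman–Tucker theorem. □
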